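# Minimal Repairs for Iterative Proportional Fitting Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative proportional fitting (IPF) can fail to converge on a sparse network, and one remedy is to add edges. Chang et al. (2024) proposed an algorithm, `ConvIPF`, that aims to do so with the least damage, measured by the number of new edges or by the change in the largest eigenvalue $\lambda_1$. We show that the spectral aim cannot be met even approximately. Unless NP has quasi-polynomial algorithms, the least change in $\lambda_1$ on an $N$-node network cannot be efficiently approximated within $2^{(\log N)^{1-\delta}}$ for any $\delta>0$, even when new edges have infinitesimal weight. For a suitable polynomially small weight, it is equally hard to tell whether some repair leaves $\lambda_1$ essentially unchanged or every repair multiplies it by this factor. We also construct networks that one edge repairs but on which `ConvIPF` can fill a constant fraction of the matrix. For the number of edges, we give a replacement whose logarithmic ratio is optimal, including the leading constant.

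## 1. Introduction

Mobility networks are often inferred by scaling a time-aggregated matrix to match hourly row and column totals. IPF computes this scaling, provided that some matrix supported on the observed edges has the required totals. Missing edges can break this condition, and IPF then oscillates. Filling every zero restores convergence, but it destroys the sparsity on which epidemic models depend.

Chang et al. (2024) proposed adding only the edges that are needed. Their algorithm `ConvIPF` finds a set of rows that obstructs convergence, removes that obstruction as cheaply as possible, and repeats. One version counts edges. The other minimizes the first-order change in $\lambda_1$, which governs the epidemic threshold. Each step is optimal for the obstruction at hand, and the algorithm performs very well on their data. They give no guarantee for the total change. This leaves two questions: how far from minimal can its output be, and how close can any efficient algorithm get?

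Our main results are two almost-polynomial lower bounds for the spectral problem (Theorems 4.1 and 4.2). We also determine the worst case of `ConvIPF` up to a constant (Theorem 5.1) and give algorithms with better guarantees (Theorem 5.2 and Proposition 5.3). The table lists the approximation ratios for an $m\times n$ matrix, where $N=m+n$ and $D$ is the total count that the observed edges cannot carry.

| Objective | `ConvIPF`, worst case | Achievable | Not achievable |
|---|---|---|---|
| Number of new edges | $\Theta(mn)$ | $1+\ln D$ | $1+(1-\delta)\ln D$ |
| First-order change in $\lambda_1$ | $\Theta(mn)$ | $N$ | $2^{(\log N)^{1-\delta}}$ |
| $\lambda_1$ after repair | | $1+\sqrt N$ | $2^{(\log N)^{1-\delta}}$ |

The first lower bound assumes $\mathrm P\ne\mathrm{NP}$. The other two assume $\mathrm{NP}\not\subseteq\mathrm{QP}$, where QP is deterministic quasi-polynomial time.

## 2. Related Work

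**Non-convergence of IPF.** The conditions for convergence are classical (Pukelsheim, 2014; Idel, 2016). The closest work to ours is Chang et al. (2024), who observe that one spectral step of `ConvIPF` is a knapsack problem and so has an approximation scheme. A recent sparse Sinkhorn method for semi-relaxed transport adds the fewest entries that eliminate empty rows and columns (arXiv:2612.10410), which is a weaker requirement than matching both marginals. We know of no earlier approximation guarantee or inapproximability result for the full repair problem.

**Controlling the largest eigenvalue.** The first-order objective comes from Tong et al. (2012). For the problem of *deleting* edges to reduce $\lambda_1$, Saha et al. (2015) give polylogarithmic bicriteria approximations.

**Network design.** Buying arcs to support a given flow is Label Cover hard (Even et al., 2005; Chakrabarty et al., 2013). We borrow from those reductions the idea of routing flow through purchased labels. They choose which arcs are for sale and price each one separately. In a repair, every zero entry is for sale and the first-order prices form a rank-one matrix. Overcoming these restrictions is our main task.

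The use of expansion to keep a solution from concentrating on a few variables follows Raghavendra and Steurer (2010). Mixing independent questions into a game goes back to Feige and Kilian (2000). Our edge-counting result uses standard covering arguments (Wolsey, 1982), as applied to source location by Andreev et al. (2009).

## 3. Repairs: A Global Formulation of Minimal Change

**Convergence of IPF.** An instance consists of a non-negative rational $m\times n$ matrix $X$ and positive integer marginals $p,q$ with equal sums. The positive entries of $X$ are the edges of a bipartite graph, which we take to be connected. A *plan* is a non-negative matrix with marginals $p,q$.

For a row set $S$, let $\mathcal N(S)$ be its neighboring columns. We call $S$ *blocking* if $p(S)>q(\mathcal N(S))$. The following are equivalent (Pukelsheim, 2014): the IPF matrices converge; some plan is supported on the edges; no blocking set exists. The *deficiency* is
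$$D=\max_S\,\big[p(S)-q(\mathcal N(S))\big].$$

**Repairs and their costs.** A *repair* is a set $K$ of zero entries such that IPF converges on $X^K=X+\epsilon\mathbf 1_K$. Here $\mathbf 1_K$ is the indicator matrix of $K$ and $\epsilon>0$ is the weight of a new edge. Whether $K$ is a repair does not depend on $\epsilon$.

We write $\lambda_1(X)$ for the largest eigenvalue of the bipartite adjacency matrix. It equals the operator norm $\|X\|$. Let $u,v$ be the corresponding positive unit singular vectors. The spectral version of `ConvIPF` uses the cost
$$\operatorname{score}(K)=\sum_{(i,j)\in K}u_iv_j=\frac{d}{d\epsilon}\lambda_1(X^K)\Big|_{\epsilon=0}.$$

**The `ConvIPF` algorithm.** Each iteration computes a maximum flow from rows to columns, with capacities $p$ and $q$. If some row is unsaturated, the rows reachable from it in the residual bipartite graph form a blocking set $S$. The algorithm then joins one row of $S$ to enough new columns to unblock $S$.

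The counting version takes columns in decreasing order of $q_j$, and we use the row with the largest $p_i$, the rule that Chang et al. found best. The spectral version takes the row with the smallest $u_i$ and a sufficient set of columns with the smallest $\sum_jv_j$.

## 4. Hardness of Preserving the Largest Eigenvalue

### 4.1 Infinitesimal Edge Weights

Chang et al. recommend making $\epsilon$ as small as possible. Our first theorem covers this regime.

**Theorem 4.1.** *Fix $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm approximates the minimum score of a repair within a factor $2^{(\log N)^{1-\delta}}$. The same holds for the exact change $\lambda_1(X^K)-\lambda_1(X)$ when $\lambda_1(X)=1$ and $\epsilon\le N^{-7}$. In the hard instances, $X,p,q$ have polynomially bounded numerators and denominators.*

The proof is in Appendix B.2. Since the marginals are small, every knapsack step of `ConvIPF` can be solved exactly on these instances. The difficulty lies entirely in coordinating the steps.

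**Why rank-one prices are an obstacle.** We would like to sell arcs from sources $s$ to labels $a$, and from labels $b$ to sinks $t$, and nothing else. But rank-one prices satisfy
$$\operatorname{price}(s,t)\operatorname{price}(b,a)=\operatorname{price}(s,a)\operatorname{price}(b,t).$$
Making shortcuts from $s$ to $t$ expensive therefore makes backward arcs from $b$ to $a$ cheap. We balance the two, at the cost of a square root in the gap.

Every source can also buy every label, so we cannot give each variable its own budget. We instead construct a problem that stays hard under a single global budget (Lemma B.1).

### 4.2 Non-infinitesimal Edge Weights

A poor ratio between two tiny changes might be harmless in practice. Our second theorem shows that $\lambda_1$ itself is hard to preserve.

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following holds for every $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial-time algorithm, given an instance with $\lambda_1(X)=1$ and a weight $\epsilon\le N^{-c}$, distinguishes between these cases:*

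1. *Some repair has $\lambda_1(X^K)\le1+2^{-N}$.*
2. *Every repair has $\lambda_1(X^K)\ge2^{(\log N)^{1-\delta}}$.*

*In particular, the minimum exact change in $\lambda_1$ cannot be approximated within $2^N$.*

The proof is in Appendix B.3. A node with $\Delta$ new edges forces $\lambda_1\ge\epsilon\sqrt\Delta$, an effect that the score does not see. We place the marginals on widely separated scales, so that unintended edges can carry substantial flow only by creating such a node.

**Scope of the result.** In these instances most existing edges are much lighter than $\epsilon$. Theorem 4.1 covers the opposite situation, where $\epsilon$ may be smaller than every existing weight.

## 5. What Efficient Algorithms Can Guarantee

**The worst case of `ConvIPF`.** The algorithm leaves open which maximum flow and which unsaturated row to use. A *run* is any valid sequence of these choices.

**Theorem 5.1.** *For every $g\ge9$ there is an instance with $m=3g+3$ and $n=2g+3$ that one edge repairs, and on which both versions of `ConvIPF` have a run with at least $mn/7$ iterations. This run adds at least $mn/7$ edges, and its score is at least $mn/28$ times the minimum. Conversely, on every instance, each version is within a factor $mn$ of optimal for its own objective.*

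The bound of $mn$ iterations given by Chang et al. is therefore tight up to a constant. The theorem takes $u,v$ from the input matrix. The example also works if they are recomputed after each iteration and $\epsilon$ is small.

**Better algorithms.** In this example, `ConvIPF` keeps unblocking sets without reducing the deficiency. Selecting edges by their effect on the deficiency avoids the problem.

**Theorem 5.2.** *Suppose $D\ge1$. Repeatedly adding the edge that most reduces the deficiency gives a repair with at most $1+\ln D$ times the minimum number of edges. For every $\delta>0$, achieving the ratio $1+(1-\delta)\ln D$ is NP-hard.*

**Proposition 5.3.** *In polynomial time one can find a repair whose score is within a factor $N$ of the minimum and whose $\lambda_1(X^K)$ is within a factor $1+\sqrt N$ of the minimum.*

These three results are proved in Appendix C.

## 6. Conclusion

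The two measures of change proposed by Chang et al. differ sharply in difficulty. The number of new edges can be approximated within $1+\ln D$, and essentially no better. For the largest eigenvalue, even a polylogarithmic guarantee is impossible under a standard assumption. These are worst-case statements and do not contradict the good behavior of `ConvIPF` on mobility data. We have not closed the gap between the almost-polynomial lower bounds and the polynomial upper bounds.

# Appendix

## A. Tools for Constructing Instances

### A.1 Encoding flow networks

Consider a directed network with sources that have supplies, sinks that have demands of the same total, and inner nodes that have capacities. Arcs are uncapacitated. None enters a source or leaves a sink.

We encode it as a bipartite graph with marginals:

- Each source is a row and each sink is a column, with its supply or demand as the marginal.
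- Each inner node $w$ gives a row $w^+$ and a column $w^-$. They are adjacent, and both have the capacity of $w$ as their marginal.
- Each arc gives an edge from the row of its tail to the column of its head.

In any plan $Y$, the remaining entries of row $w^+$ and those of column $w^-$ both sum to the capacity of $w$ minus $Y_{w^+w^-}$. Plans thus correspond to flows that meet the supplies and demands and respect the capacities. Repairs correspond to sets of new arcs that make such a flow possible.

### A.2 Prescribing the singular vectors

The next lemma lets us choose the prices freely. It also makes the graph connected.

**Lemma A.1.** *Take a bipartite graph, not necessarily connected, with positive integer marginals. Give its rows and columns positive integer prices $\alpha_i,\beta_j$. Put*
$$W=\sum_i\alpha_i+\sum_j\beta_j,\qquad\operatorname{price}(K)=\sum_{(i,j)\in K}\alpha_i\beta_j.$$
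*For any integer $M\ge12W$, one can efficiently construct a connected instance $X$, with one extra row and one extra column, that has the following properties.*

1. *Its zero entries and its repairs are those of the original graph.*
2. *We have $\lambda_1(X)=1$. For some $\nu\ge M^2/4$, the original rows and columns satisfy $u_i=\alpha_i/\sqrt\nu$ and $v_j=\beta_j/\sqrt\nu$. Hence $\operatorname{score}(K)=\operatorname{price}(K)/\nu$.*
3. *If $\epsilon\|\mathbf 1_K\|\le1/4$, then*
$$0\le\lambda_1(X^K)-1-\frac{\epsilon\operatorname{price}(K)}{\nu}\le\frac{\epsilon^2\|\mathbf 1_K\|^2W^2}{\nu}.$$

*Proof.* Add a row $0$ adjacent to every column and a column $0$ adjacent to every row, including the edge $(0,0)$. Double the old marginals and set $p_0=q_0=1$. No new zero entry appears.

An old plan extends by doubling it and setting $Y_{00}=1$. If $K$ is not an old repair, some old row set remains blocking after $K$ is added. Its excess is at least $2$ after doubling, and column $0$ reduces this by only $1$. This proves (1).

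Let $\xi=\|\alpha\|^2-\|\beta\|^2$, and set
$$\alpha_0=M-\frac{\xi}{4M},\qquad\beta_0=M+\frac{\xi}{4M}.$$
Both are at least $M/2$, because $|\xi|\le W^2$. The vectors $\tilde u=(\alpha_0,\alpha)$ and $\tilde v=(\beta_0,\beta)$ have the same squared norm $\nu\ge M^2/4$.

Give every old edge weight $1/M$. With sums running over old rows and columns, define
$$X_{i0}=\frac{\alpha_i-\frac1M\sum_{j\sim i}\beta_j}{\beta_0},\qquad X_{0j}=\frac{\beta_j-\frac1M\sum_{i\sim j}\alpha_i}{\alpha_0},\qquad X_{00}=\frac{\alpha_0-\sum_jX_{0j}\beta_j}{\beta_0}.$$
These are positive, since $W/M<1$ and $\sum_jX_{0j}\beta_j\le W^2/\alpha_0<\alpha_0$.

By construction $X\tilde v=\tilde u$, and $X^\top\tilde u$ agrees with $\tilde v$ outside coordinate $0$. It agrees there too, because $\tilde v^\top X^\top\tilde u=\|\tilde u\|^2=\|\tilde v\|^2$. The Perron–Frobenius theorem now gives (2).

Removing the entry $X_{00}$ leaves a matrix of Frobenius norm at most $(W+2\|\alpha\|+2\|\beta\|)/M\le1/4$. So the second singular value of $X$ is at most $1/4$.

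Let $H$ and $E$ be the symmetric bipartite adjacency matrices of $X$ and $\epsilon\mathbf 1_K$, and let $z=(u,v)/\sqrt2$. Then $z^\top Ez=\epsilon\operatorname{price}(K)/\nu$, and testing $H+E$ on $z$ gives the lower bound in (3). For a unit vector $y=tz+w$ with $w\perp z$, we have
$$y^\top(H+E)y\le1+z^\top Ez+2\|Ez\|\|w\|-\tfrac12\|w\|^2\le1+z^\top Ez+2\|Ez\|^2.$$
Finally, $E$ involves only the old coordinates, on which $z$ has squared norm at most $W^2/(2\nu)$. This gives the upper bound. ∎

## B. Proofs of the Spectral Lower Bounds

### B.1 A hard problem with a global budget

A *test system* consists of label sets $A,B$, a set $Z$ of tests, and subsets $A_z\subseteq A$ and $B_z\subseteq B$ for each $z\in Z$. For $P\subseteq A$ and $Q\subseteq B$, define
$$\operatorname{cov}(P,Q)=\#\{z:A_z\cap P\ne\emptyset\text{ and }B_z\cap Q\ne\emptyset\}.$$
Given positive integers $k,d,\Gamma$, put $h=kd$ and consider two cases.

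- **Yes.** There are $P,Q$ of size $k$ and $h$ distinct tests with the following property. Each of these tests $z$ can be assigned one label in $A_z\cap P$ and one in $B_z\cap Q$, so that every label of $P$ and of $Q$ receives exactly $d$ tests.
- **No.** Whenever $|P|,|Q|\le\Gamma k$, we have $\operatorname{cov}(P,Q)\le h/4$.

**Lemma B.1.** *For every $\delta>0$, there is a quasi-polynomial-time reduction from SAT to distinguishing Yes from No. In its output, $|A|,|B|,|Z|,d\le k^3$, and $\Gamma$ is a perfect square with $2^{(\log k)^{1-\delta}}\le\Gamma\le k$.*

We use three published results.

- **Gap 3SAT-5** (Feige, 1998). Consider formulas in which each clause has three distinct variables and each variable lies in five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses.
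- **Parallel repetition** (Raz, 1998). If a two-player game has value at most $1-\epsilon_1$, then its $r$-fold repetition has value at most $2^{-c_1r}$. The constant $c_1\in(0,1]$ depends only on $\epsilon_1$ and the number of answers.
- **Hypercontractivity** (O'Donnell, 2014, Chapter 10). Give $[\ell]^r$ the uniform measure. Let $T_\rho$ be the noise operator that keeps each coordinate with probability $\rho$ and otherwise resamples it. If $\kappa>2$ and $\rho^2\le\ell^{-(1-2/\kappa)}/(\kappa-1)$, then $\|T_\rho F\|_2\le\|F\|_{\kappa/(\kappa-1)}$ for every $F$.

*Proof of Lemma B.1.* Take a 3SAT-5 formula with $\ell$ clauses. By taking disjoint copies, we may assume that $\ell$ exceeds any given constant, and in particular that $\ell\ge1000$.

**The game.** The first player receives a uniform clause $x$. With probability $1/2$, the second receives an independent uniform clause $y$. Otherwise $y$ is a uniform clause containing a uniform variable of $x$. Each player answers with one of the seven satisfying assignments of their clause. They win if they agree on all common variables.

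The pair $(x,y)$ is uniform on a multiset $E_0$ in which it has multiplicity $15+\ell\,|\mathrm{vars}(x)\cap\mathrm{vars}(y)|$. Each clause occurs exactly $30\ell$ times in each position.

Suppose that every assignment violates an $\epsilon_0$ fraction of the clauses, and fix deterministic strategies. Assign each variable the value that the second player gives it on one fixed clause containing it. If this assignment violates $x$, the first player disagrees with it on some variable of $x$. The fixed clause of that variable is chosen as $y$ with probability at least $1/30$. So the value is at most $1-\epsilon_0/30$, and the $r$-fold repetition has value at most $\omega=2^{-c_1r}$.

**The test system.** Let $k=\ell^r$ and $d=(30\ell)^r$, so that $|E_0^r|=h$. Let $A$ and $B$ be disjoint copies of the set of question–answer pairs $[\ell]^r\times[7]^r$.

A test is a pair $z=(e,\sigma)$. Here $e=(x,y)\in E_0^r$, and $\sigma$ lists, for each coordinate, values of the variables common to the two clauses in that coordinate. The set $A_z$ consists of the answers to $x$ that agree with $\sigma$, and $B_z$ of the answers to $y$ that agree with $\sigma$. There are at most $8^rh$ tests, so the size bounds hold.

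If the formula is satisfiable, let $P$ and $Q$ contain the answers induced by one satisfying assignment. Each $e$ supplies one test, and each chosen label receives $d$ of them. This is the Yes case.

**An expansion inequality.** Let $J$ be the averaging operator on clauses, and let $S$ be the doubly stochastic clause–variable–clause walk. With $\rho=2^{-1/2}$, the transition operator from $x$ to $y$ in one coordinate is $(J+S)/2=T_\rho ST_\rho$. Since $S^{\otimes r}$ is a contraction in $L^2$, the questions of the repeated game satisfy
$$\mathbb E\,F(x)G(y)\le\|T_\rho F\|_2\|T_\rho G\|_2.$$
Put $\eta=1/(2\ln\ell)$ and $\kappa=2/(1-\eta)$. The hypercontractivity condition becomes $\frac12\le e^{-1/2}\frac{1-\eta}{1+\eta}$, which holds for $\ell\ge1000$. Taking $F=f^{(1+\eta)/2}$ and $G=g^{(1+\eta)/2}$ gives, for all $f,g\ge0$,
$$\mathbb E\,\big(f(x)g(y)\big)^{(1+\eta)/2}\le(\mathbb Ef\cdot\mathbb Eg)^{(1+\eta)/2}.\tag{1}$$

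**The No case.** Suppose that the repeated game has value at most $\omega$, and let $|P|,|Q|\le\Gamma k$. Let $f(x)$ count the answers to $x$ in $P$, and let $g(y)$ count the answers to $y$ in $Q$. Then $\mathbb Ef,\mathbb Eg\le\Gamma$.

Let $C_e$ count the covered tests of the form $(e,\sigma)$, so that $\operatorname{cov}(P,Q)=h\,\mathbb EC_e$. An answer agrees with only one $\sigma$, and therefore
$$C_e\le\min\{f(x),g(y)\}\le\sqrt{f(x)g(y)}.$$
Let each player answer uniformly from the available answers in $P$ or $Q$, and arbitrarily if there are none. When $C_e>0$, they win on $e$ with probability at least $C_e/(f(x)g(y))$. With $\tau=1/(8\omega)$, it follows that
$$\mathbb E\big[C_e\mathbf 1\{fg\le\tau\}\big]\le\tau\omega=\tfrac18.$$
For the remaining pairs, (1) gives
$$\mathbb E\big[C_e\mathbf 1\{fg>\tau\}\big]\le\tau^{-\eta/2}\,\Gamma^{1+\eta}\le2\cdot2^{-c_1r\eta/2}\,\Gamma^2.$$
Let $\Gamma$ be the largest power of $4$ not exceeding $2^{c_1r\eta/4}/4$. Then $\Gamma\le k$ and the last bound is at most $1/8$. Hence $\operatorname{cov}(P,Q)\le h/4$.

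**Parameters.** Take $r=\lceil\ln\ell\rceil^{b}$ for a constant integer $b$. The reduction runs in quasi-polynomial time, with $\log k=O(\log^{b+1}\ell)$ and $\log\Gamma=\Omega(\log^{b-1}\ell)$. Any $b$ with $b-1>(1-\delta)(b+1)$ gives the stated lower bound on $\Gamma$ for large $\ell$. ∎

Both reductions below produce instances with $k\le N\le k^{O(1)}$, where the exponent is absolute. We apply Lemma B.1 with $\delta/2$, so that for large instances
$$\sqrt\Gamma/8>2^{(\log N)^{1-\delta}}.\tag{2}$$

### B.2 Proof of Theorem 4.1

Build a network with $k$ sources of supply $d$ and $k$ sinks of demand $d$. Its inner nodes are the labels, each of capacity $d$, and the tests, each of capacity $1$. The only arcs are $a\to z$ for $a\in A_z$ and $z\to b$ for $b\in B_z$.

Encode the network as in Appendix A.1. With $\theta=\sqrt\Gamma$, assign these prices:

| Rows and columns | Price |
|---|---|
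| Source rows and sink columns | $\theta$ |
| Columns $a^-$ for $a\in A$, rows $b^+$ for $b\in B$ | $1$ |
| All others | $k\theta^2$ |

**Yes case.** Match the sources to the labels of $P$, and the labels of $Q$ to the sinks. Send one unit through each of the $h$ assigned tests. This is a repair of price $2k\theta$.

**No case.** Suppose that a repair has price below $k\theta^2/2$. It touches no row or column of price $k\theta^2$. So each new arc goes from a source or a label in $B$ to a sink or a label in $A$.

Each new arc costs at least $1$, so there are fewer than $\Gamma k$ of them. Let $P\subseteq A$ and $Q\subseteq B$ be the labels they touch. Then $|P|,|Q|\le\Gamma k$.

Decompose a feasible flow into source–sink paths and cycles. Fewer than $k/2$ new arcs join a source directly to a sink, and each carries at most $d$. The other paths therefore carry more than $h/2$.

Each of these paths starts with a new arc to some $a\in P$. It continues along old arcs $a\to z\to b$, since no new arc leaves $a$ or $z$. It must then leave $b$ by a new arc, so $b\in Q$ and $z$ is covered. Tests have capacity $1$, which gives $\operatorname{cov}(P,Q)>h/2$, a contradiction.

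**Conclusion.** The minimum prices in the two cases differ by a factor of at least $\theta/4$. Apply Lemma A.1 with $M=12W$. The score equals the price divided by the known number $\nu$, so (2) proves the first claim. Since $W\le Nk\Gamma\le N^3$, all numerators and denominators are polynomially bounded.

Now let $\epsilon\le N^{-7}$, so that $\epsilon W^2\le1/4$. We have $\|\mathbf 1_K\|\le W$ and $\|\mathbf 1_K\|^2\le|K|\le\operatorname{price}(K)$. Lemma A.1(3) thus gives, for every $K$,
$$\epsilon\operatorname{score}(K)\le\lambda_1(X^K)-1\le\tfrac54\,\epsilon\operatorname{score}(K).$$
The exact changes therefore differ by a factor of at least $\theta/5$, and (2) applies again. ∎

### B.3 Proof of Theorem 4.2

Put $\Delta=\Gamma k$ and $L=8\Delta(1+|A|)$. Build a network with these nodes:

- one source $s$ of supply $Lh$;
- a node of capacity $Ld$ for each $a\in A$;
- for each $\gamma\in[L]$, nodes $z_\gamma$ of capacity $1$ for $z\in Z$, nodes $b_\gamma$ of capacity $d$ for $b\in B$, and a sink $t_\gamma$ of demand $h$.

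The arcs are $a\to z_\gamma$ for $a\in A_z$ and $z_\gamma\to b_\gamma$ for $b\in B_z$. Encode the network as in Appendix A.1.

To *split* a row or column into $J$ twins is to replace it by $J$ copies that have the same neighbors and share its marginal equally. First split each column $z_\gamma^-$ and $b_\gamma^-$ into $J_1=16\Delta|B|$ twins. Let $n'$ be the resulting number of columns. Then split each row $a^+$ and $z_\gamma^+$ into $J_2=8\Delta n'$ twins.

The unsplit rows are $s$ and the $b_\gamma^+$. The unsplit columns are the $a^-$ and the $t_\gamma$. The graph has size $k^{O(1)}$. Multiplying all marginals by $J_1J_2$ makes them integers without changing the repairs, and we work in the unscaled units.

**Yes case.** Add $(s,a^-)$ for $a\in P$, and $(b_\gamma^+,t_\gamma)$ for $b\in Q$ and $\gamma\in[L]$. Send one unit through every copy of every assigned test, and spread the resulting plan evenly over twins. This repair consists of vertex-disjoint stars with $k$ leaves each, so $\|\mathbf 1_K\|=\sqrt k$.

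**No case.** We claim that every repair has a node with more than $\Delta$ new edges. Suppose otherwise, and fix a plan. Call a new edge *intended* if it has the form $(s,a^-)$ or $(b_\gamma^+,t_{\gamma'})$. An entry of a plan is at most the marginal of either endpoint, so the other new edges obey these bounds:

| New edges | Number at most | Flow on each at most |
|---|---|---|
| $(s,t_\gamma)$ or $(b_\gamma^+,a^-)$ | $\Delta(1+\lvert A\rvert)$ | $h$ |
| Unsplit row to split column | $\Delta(1+L\lvert B\rvert)$ | $d/J_1$ |
| Split row to any column | $\Delta n'$ | $Ld/J_2$ |

By the choices of $L$, $J_1$ and $J_2$, each class carries at most $Lh/8$.

Merge the twins to obtain a network flow of value $Lh$, and decompose it into paths and cycles. The paths that use only old and intended arcs carry at least $5Lh/8$. Each has the form
$$s\to a\to z_\gamma\to b_\gamma\to t_{\gamma'}.$$
Let $P$ be the set of labels joined to $s$. Let $Q_\gamma$ be the set of labels $b$ for which $b_\gamma^+$ is joined to a sink. Since each $z_\gamma$ has capacity $1$,
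$$\sum_\gamma\operatorname{cov}(P,Q_\gamma)\ge\frac{5Lh}{8}.$$

The degree bound gives $|P|\le\Delta$ and $\sum_\gamma|Q_\gamma|\le L\Delta$. Partition each $Q_\gamma$ into at most $1+|Q_\gamma|/\Delta$ sets of size at most $\Delta$. Coverage is subadditive in its second argument, so the No condition gives
$$\sum_\gamma\operatorname{cov}(P,Q_\gamma)\le\sum_\gamma\Big(1+\frac{|Q_\gamma|}{\Delta}\Big)\frac h4\le\frac{Lh}2.$$
This contradiction proves the claim. Every repair therefore has $\|\mathbf 1_K\|\ge\sqrt{\Gamma k}$.

**Conclusion.** Apply Lemma A.1 with all prices equal to $1$, so that $W=N-2$, and with $M=2^N$. Set $\epsilon=1/(4\lceil\sqrt k\rceil)$. Since $N\le k^{O(1)}$, we have $\epsilon\le N^{-c}$ for an absolute constant $c>0$.

In the Yes case $\epsilon\|\mathbf 1_K\|\le1/4$ and $\operatorname{price}(K)\le W^2$. For large $N$, Lemma A.1(3) gives
$$\lambda_1(X^K)-1\le\frac{2W^2}{\nu}\le8N^24^{-N}\le2^{-N}.$$
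In the No case, $X$ is non-negative, so every repair has
$$\lambda_1(X^K)\ge\epsilon\|\mathbf 1_K\|\ge\sqrt\Gamma/8.$$
The theorem follows from (2). ∎

## C. Proofs of the Algorithmic Results

### C.1 Proof of Theorem 5.1

**The instance.** The columns are $t,t_1,\dots,t_g$ with marginal $g$, decoys $b_1,\dots,b_g$ with marginal $2g$, and a column $c$ with marginal $g+1$. The rows are:

| Row | Marginal | Neighbors |
|---|---|---|
| $r$ | $g$ | $t$ |
| $s_i$ for $i\in[g]$ | $g+1$ | $t,\ t_i$ |
| $a_j,a_j'$ for $j\in[g]$ | $g$ each | $b_j$ |
| $w$ | $1$ | $c$ |

Both marginals sum to $3g^2+2g+1$. Give price $1$ to the rows $s_i$ and price $2$ to the other rows. Give price $1$ to the decoys, $2$ to $c$, and $3$ to the other columns. Apply Lemma A.1. We keep the original units, so the extra row and column have marginal $1/2$.

The single edge $(r,c)$ is a repair of price $4$. Row $r$ sends its mass to $c$, and each $s_i$ sends $g$ to $t_i$ and $1$ to $t$.

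**The run.** There are $g$ phases. In phase $i$, the algorithm joins $s_i$ to each decoy in turn and then to $c$. To verify this, use the following flow throughout phase $i$:

- $r$ fills $t$, each $s_j$ fills $t_j$, and $a_j,a_j'$ fill $b_j$;
- $w$ and the rows $s_j$ with $j<i$ each send $1$ to $c$;
- row $0$ sends $1/2$ to $c$, and $s_i$ sends $1/2$ to column $0$.

The unsaturated rows are $s_i,\dots,s_g$, and the only unsaturated column is $c$. The residual search from these rows reaches only themselves, $r$, and decoy rows. None of those is adjacent to $c$, so the flow is maximum.

Start the search at $s_i$. The resulting set $S$ consists of $s_i$, $r$, and the rows $a_j,a_j'$ of the decoys already joined to $s_i$. Its neighbors are $t$, $t_i$, column $0$, and those decoys. Thus $p(S)-q(\mathcal N(S))=1/2$, and any one further column unblocks it.

Within $S$, row $s_i$ has strictly the largest marginal and strictly the smallest price. Among the remaining columns, both versions strictly prefer a decoy to $c$, and $c$ to every other column. The phase therefore proceeds as claimed. These strict preferences persist if $u,v$ are recomputed with $\epsilon$ small, and the order of the decoys is immaterial.

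The run has $g(g+1)$ iterations and adds one edge in each. For $g\ge9$, this is at least $(3g+3)(2g+3)/7$. Its price is $g(g+2)$, so its score ratio is at least $mn/28$.

**The upper bound.** The entries of an optimal repair that have not yet been added unblock the current set $S$. Each version chooses a cheapest way to unblock $S$, so each iteration costs at most the optimum. There are at most $mn$ iterations. ∎

### C.2 Proof of Theorem 5.2

**The algorithm.** Let $K^*$ be an optimal repair, with $k$ edges. Consider any stage of the algorithm, with current deficiency $D'>0$, and let $F(S)=p(S)-q(\mathcal N(S))$ in the current graph.

Call $(S,C)$ a *zero block* if no edge joins the row set $S$ to the column set $C$. Its value is $p(S)+q(C)-\sum_ip_i$. The largest value for a given $S$ is $F(S)$, so the largest value overall is $D'$.

Let $D_i$ be the largest value with $i\notin S$, attained by a row set $S_i$. Let $D^j$ be the largest value with $j\notin C$. Adding the edge $(i,j)$ changes the deficiency to exactly $\max\{D_i,D^j\}$.

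The function $F$ is supermodular and bounded by $D'$, so $F(S\cap S')\ge F(S)+F(S')-D'$. Let $R$ be the set of rows touched by $K^*$. A set disjoint from $R$ cannot be blocking, and hence
$$0\ge F\Big(\bigcap_{i\in R}S_i\Big)\ge D'-\sum_{i\in R}(D'-D_i).$$
Since $|R|\le k$, some row has $D_i\le(1-1/k)D'$. By symmetry, some column has $D^j\le(1-1/k)D'$.

Each step thus multiplies the deficiency by at most $1-1/k<e^{-1/k}$. The deficiency is an integer, so the algorithm stops within $k\ln D+1$ steps. Each step needs at most $mn$ maximum-flow computations.

**The lower bound.** Dinur and Steurer (2014, Corollary 1.5) prove that for every $\delta'>0$, it is NP-hard to approximate Set Cover within $(1-\delta')\ln s$ on instances of size $s$.

Given a set system on a universe $U$, create a source of supply $1$ for each element, an inner node of capacity $|U|$ for each set, and one sink of demand $|U|$. Draw an arc from each element to each set containing it. The encoding in Appendix A.1 has deficiency $|U|$.

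A cover yields a repair of the same size, by joining its sets to the sink. Conversely, the flow from an element must use a new arc whose tail is that element or a set containing it. Take the tails of all new arcs, and replace each element among them by a set containing it. This gives a cover no larger than the repair.

Lemma A.1 makes the instance connected, with $D\le2|U|\le2s$. For large $s$, we have $1+(1-\delta)\ln(2s)\le(1-\delta/2)\ln s$, which proves the claim. ∎

### C.3 Proof of Proposition 5.3

Assume that IPF does not already converge. Sort the zero entries by increasing $u_iv_j$, and take the shortest prefix that is a repair. No repair lies within a shorter prefix. Every entry of this prefix therefore has score at most the minimum score of a repair.

Compute a vertex of the polytope of plans supported on the old edges and this prefix. Its support is a forest, since a cycle would allow a perturbation in both directions. Let $K$ be the new entries in this support. Then $K$ is a repair with $|K|\le N-1$, which gives the bound on the score.

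Finally, $\lambda_1(X^K)\le\lambda_1(X)+\epsilon\sqrt N$. Every repair is nonempty and so has largest eigenvalue at least $\max\{\lambda_1(X),\epsilon\}$. The ratio is thus at most $1+\sqrt N$. ∎
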